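# On Finite Termination in Stochastic Coordinate Descent Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the coordinate descent method 'NSync can be when both its probabilities and its constant stepsizes are tuned. In expectation, no sampling beats the best fully parallel variant. In probability, the serial variant can dispense with both the condition number and the accuracy: with geometric probabilities and suitable stepsizes, it reaches the *exact* minimizer of any strongly convex quadratic in $n$ variables after fewer than $7^n$ iterations on average. Our main result is that this exponential cost is unavoidable. For almost every quadratic, every choice of serial probabilities and stepsizes needs $2^{\Omega(n)}$ iterations to terminate, and uniform probabilities need $n^{\Omega(n)}$. The construction also gives local superlinear convergence on smooth functions. For ridge regression of fixed rank, it gives a bound that is polynomial in $n$ and independent of the conditioning.

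## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbf R^n}\phi(x).\tag{1}$$
Unless stated otherwise, $\phi$ is a quadratic with Hessian $M\succ0$, minimizer $x^*$ and minimum $\phi^*$. The method is 'NSync, due to Richtárik and Takáč [13].

> **Algorithm 1 ('NSync).** Fix $x^0$, the law of a random set $\hat S\subseteq[n]:=\{1,\dots,n\}$, and $w_1,\dots,w_n>0$. For $k=0,1,2,\dots$, draw an independent copy of $\hat S$ and set
> $$x^{k+1}=x^k-\sum_{i\in\hat S}\tfrac1{w_i}\nabla_i\phi(x^k)\,e^i .$$

Here $e^i$ is the $i$-th unit vector, and we put $p_i:=\mathbf{Prob}(i\in\hat S)$. The method is *serial* if $|\hat S|=1$ and *fully parallel* if $\hat S=[n]$.

Suppose that $\phi$ is $\gamma$-strongly convex in the norm $\|x\|_v^2=\sum_iv_ix_i^2$, and that $w$ satisfies an expected separable overapproximation (ESO). By [13, Theorem 3], accuracy $\epsilon$ is then reached with probability at least $1-\rho$ once
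$$K\ge\frac\Lambda\gamma\log\frac{\phi(x^0)-\phi^*}{\epsilon\rho},\qquad\Lambda:=\max_i\frac{w_i}{p_iv_i}.\tag{2}$$
It is also observed in [13] that the serial method with optimal probabilities can need fewer iterations than the fully parallel method.

We ask how far these statements can be improved when $w$ is not tied to an ESO. It turns out that both $\Lambda/\gamma$ and $\epsilon$ can be removed from (2), and we determine the price. For almost every $M$ and $x^0$, reaching $x^*$ with probability $1/2$ takes the following number of iterations.

| Variant | Iterations | Reference |
|---|---|---|
| serial, optimal $p$ and $w$ | $2^{\Theta(n)}$ | Theorems 1 and 4 |
| serial, uniform $p$, any $w$ | $n^{\Omega(n)}$ | Theorem 8 |
| fully parallel, $w$ independent of $x^0$ | $\infty$ | Section 4 |

These results describe the limits of the method and do not give a practical solver. The stepsizes come from a factorization of $M$, and the iterates can grow very large before they terminate.

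**Literature.** Linear rates for serial methods were proved in [9, 11]. Arbitrary samplings and acceleration were treated in [1, 6, 12], and concentration of the error in [3]. Probabilities optimizing the standard mean-square bound can be found by semidefinite programming [4, 5]. The resulting iteration bounds all grow with a condition number and with $\log(1/\epsilon)$.

Closest to our question is the work of Kovalev et al. [8]. They ask whether better probabilities can make coordinate descent independent of the condition number. They prove that this is impossible in expectation when $w_i=M_{ii}$ [8, Theorem 7], and they add spectral or conjugate directions instead. Theorem 1 shows that in probability, with other constant stepsizes, coordinate directions suffice. A related gap between typical and mean behavior is known for gradient descent, where random stepsizes replace the condition number by its square root [2, 7].

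Two of our ingredients are classical. Identity (3) is a step of Gaussian elimination, and exact Schur complements are known to give finite termination of preconditioned iterations [10]. Lemma 5(i) is the usual uncertainty principle for a matrix with no vanishing minor, as in [14]. We know of no earlier upper or lower bound on the termination time of coordinate descent with independent draws and constant stepsizes on general quadratics.

## 2 Analysis

*Notation:* In proofs we translate so that $x^*=0$ and $\phi^*=0$. A serial step is then the linear map
$$T_ix:=x-\tfrac{(Mx)_i}{w_i}e^i .$$
A *word* is a finite sequence of coordinates. It acts by applying the maps $T_i$ in order. We write $p(S):=\sum_{i\in S}p_i$. The *pivots* of $M$ are $d_k:=\det M_k/\det M_{k-1}$, where $M_k$ is the leading $k\times k$ block and $\det M_0:=1$.

**Theorem 1.** *Run serial 'NSync with $w_i=d_i$ and $p_i\propto7^{-i}$. For every $M\succ0$ and every $x^0$, the expected number of iterations until $x^k=x^*$ is less than $7^n$. Moreover, for $0<\rho<1$,*
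$$K\ge2\cdot7^n\lceil\log(1/\rho)\rceil\quad\Rightarrow\quad\mathbf{Prob}(x^K=x^*)\ge1-\rho .$$

*Proof.* Let $P_kx$ be the minimizer of $\phi$ over $x+\operatorname{span}(e^1,\dots,e^k)$. Then $P_k$ is an $M$-orthogonal projector, $P_0=I$ and $P_n=0$. For $i\le k$ we have $P_kT_i=T_iP_k=P_k$.

Let $z:=P_{k-1}e^k$, so that $z^TMz=d_k$. If $y$ is in the range of $P_{k-1}$, then $(My)_k=z^TMy$, and
$$P_{k-1}T_ky=y-\frac{z^TMy}{z^TMz}\,z=P_ky .$$
Hence
$$P_{k-1}T_kP_{k-1}=P_k.\tag{3}$$
Call the empty word *$0$-complete*. Call a word over $[k]$ *$k$-complete* if it contains a consecutive block $U\,k\,V$, where $U$ and $V$ are $(k-1)$-complete words over $[k-1]$. By induction, a $k$-complete word acts as $P_k$. In particular, an $n$-complete word acts as zero.

Let $\ell_k$ be the number of independent draws from $[k]$, with probabilities proportional to $7^{-i}$, needed to form a $k$-complete word. We claim that
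$$\mathbf E[\ell_k]\le\tfrac7{12}\,7^k.\tag{4}$$
Generate the draws by independent Poisson clocks of rates $7^{-i}$. Let $\sigma_k$ be the first time at which the rings of clocks $1,\dots,k$ form a $k$-complete word. We show by induction that $\mathbf E[\sigma_k]\le\frac72 7^k$, starting from $\sigma_0=0$.

The rings of clock $k$ cut time into i.i.d. gaps of mean length $7^k$. By Jensen's inequality, the word inside a gap is $(k-1)$-complete with probability
$$\alpha=\mathbf E[\exp(-7^{-k}\sigma_{k-1})]\ge e^{-1/2}.$$
The mean number of gaps until this happens twice in a row is $\alpha^{-1}+\alpha^{-2}$. The last of these gaps ends at the first ring of clock $k$ strictly after $\sigma_k$. Wald's identity and memorylessness give
$$\mathbf E[\sigma_k]=(\alpha^{-1}+\alpha^{-2}-1)7^k\le(\sqrt e+e-1)7^k<\tfrac727^k .$$
The total rate of the clocks is below $1/6$, so (4) follows.

By Markov's inequality, a block of $2\cdot7^n$ draws fails to be $n$-complete with probability at most $7/24<1/e$. Disjoint blocks are independent, which proves the last assertion. ∎

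**Beyond quadratics.** If $\phi$ is not quadratic, a complete word still cancels the linear part of the error.

**Theorem 2.** *Let $\phi$ be strongly convex and smooth, with Hessian Lipschitz near $x^*$. Choose $p$ and $w$ as in Theorem 1 for $M=\nabla^2\phi(x^*)$. For each $0<\rho<1$ there is $\delta>0$ such that, if $\|x^0-x^*\|\le\delta$ and $0<\epsilon<1/2$, then*
$$K\ge\tfrac{2\cdot7^n}\rho\big\lceil\log_2\log_2\tfrac1\epsilon\big\rceil\quad\Rightarrow\quad\mathbf{Prob}(\|x^K-x^*\|\le\epsilon)\ge1-\rho .$$

*Proof.* Let $G_i$ be the update of coordinate $i$. Choose $Q\ge2$ so that $\|T_i\|\le Q$ and, for $\|x\|\le1/Q$, both $\|G_i(x)\|\le Q\|x\|$ and $\|G_i(x)-T_ix\|\le Q\|x\|^2$. An $n$-complete word of length $\ell$ then maps any $x$ with $\|x\|\le Q^{-\ell}$ to a point of norm at most
$$\sum_{k=0}^{\ell-1}Q^{\ell-1-k}\,Q^{2k+1}\|x\|^2\le Q^{2\ell}\|x\|^2 .$$
Cut the draws into rounds, each ending as soon as it is $n$-complete. Let $\ell^{(1)},\ell^{(2)},\dots$ be their lengths, and put
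$$\xi_a:=2^a\Big(1+\sum_{b>a}2^{1-b}\ell^{(b)}\Big).$$
Then $\xi_a\ge2^a+\ell^{(a+1)}$ and $\xi_{a+1}=2\xi_a-2\ell^{(a+1)}$. So if $\|x^0\|\le Q^{-\xi_0}$, the norm after $a$ rounds is at most $Q^{-\xi_a}$, and it never again exceeds $2^{-2^a}$.

Take $a=\lceil\log_2\log_2(1/\epsilon)\rceil$. By (4) and Markov's inequality, with probability at least $1-\rho$ we have $\xi_0\le1+4\cdot7^n/\rho$ and the first $a$ rounds take at most $2a7^n/\rho$ iterations. Thus $\delta=Q^{-1-4\cdot7^n/\rho}$ works. ∎

## 3 Nonuniform samplings and a lower bound

We now show that no serial sampling and no stepsizes can make Theorem 1 subexponential.

**Assumption 3 (Genericity).** The entries $M_{ij}$, $i\le j$, are algebraically independent over $\mathbf Q$, and $x^0_i\ne x^*_i$ for all $i$.

This holds for Lebesgue almost every $M\succ0$ and $x^0$. We assume nothing about $p$ and $w$, which may depend on $M$, $x^0$ and $x^*$.

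**Theorem 4.** *There are absolute constants $c,C>0$ such that, under Assumption 3, serial 'NSync with any probabilities $p$ and any $w>0$ satisfies*
$$\mathbf{Prob}(x^K=x^*)\le(2K)^Ce^{-cn}\qquad\text{for all }K\ge1.\tag{5}$$

Call coordinate $i$ *active* at $x$ if $(Mx)_i\ne0$, and *idle* otherwise. A coordinate that is already zero becomes nonzero when it is drawn while active. The stepsizes might be tuned to keep such coordinates idle, but there are only $n$ of them (Lemma 5). This is too few to keep a typical coordinate idle while others move (Lemma 6). Consequently, at every time scale, many rarely drawn coordinates are nonzero (Lemma 7). All of them would have to be drawn shortly before termination.

We may assume $p>0$, since otherwise the method never terminates. Order the coordinates so that $p_1\ge\dots\ge p_n$.

**Counting cancellations.** For $0\le j\le n$, let $F_j$ be the field generated over $\mathbf Q$ by $w_1,\dots,w_n$ and the entries $M_{ab}$ with $a,b\le j$. Define
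$$R_j:=\{y\in F_{j-1}^n:\ \operatorname{supp}y\subseteq[j-1],\ (My)_j=0\},\qquad r_j:=\dim_{F_{j-1}}R_j .$$

**Lemma 5.** *(i) At any $x\neq0$, at most $|\operatorname{supp}x|-1$ coordinates are idle. (ii) $\sum_jr_j\le n$.*

*Proof.* (i) Let $I,J\subseteq[n]$ have equal size. The minor with rows $I$ and columns $J$ is a nonzero polynomial in the entries of a symmetric matrix. To see this, put ones on the diagonal of $I\cap J$ and on a matching between $I\setminus J$ and $J\setminus I$, and zeros elsewhere. The submatrix is then a permutation matrix. So no minor of $M$ vanishes. If $|\operatorname{supp}x|$ coordinates were idle, a square submatrix of $M$ would be singular.

(ii) The $F_{j-1}$-linear span of $M_{j1},\dots,M_{j,j-1}$ has dimension $j-1-r_j$. Adding $M_{jj}$, we see that $F_j$ is generated over $F_{j-1}$ by $j-r_j$ elements. The field $F_0$ is generated by $n$ elements. Comparing transcendence degrees gives $n(n+1)/2\le n+\sum_j(j-r_j)$. ∎

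**Continuous time.** Give coordinate $i$ an independent Poisson clock of rate $p_i$, and apply $T_i$ when it rings. Let $X_t$ be the resulting right-continuous process. Let $X_t^S$ be the process that uses only the clocks in $S$. We write $\mathbf E_x$ when the starting point is $x$, and
$$a_S(x):=p(\{i\in S:\ i\text{ is active at }x\}).$$

**Lemma 6.** *Fix $j$. For $S\subseteq[j-1]$, let $r(S)\le r_j$ be the dimension of $\{y\in R_j:\operatorname{supp}y\subseteq S\}$, and put*
$$\Gamma_S(x,L):=\mathbf E_x\int_0^L\mathbf 1[j\text{ is active at }X^S_t]\,dt .$$
*Then the following hold for all $S\subseteq[j-1]$ and $L>0$.*

*(a) If $i\in S$ and $Z\subseteq S\setminus\{i\}$, then $\Gamma_Z(e^i,L)\ge66^{-r(S)}L$.*

*(b) For all $x\in\mathbf R^n$ and $\alpha>0$,*
$$\Gamma_S(x,L+1/\alpha)\ge\frac{66^{-r(S)}}{11}\,\mathbf E_x\int_0^L\mathbf 1[a_S(X^S_t)\ge\alpha]\,dt .$$

*Proof.* We use induction on $|S|$. Both claims are trivial for $S=\emptyset$.

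(a) Started at $e^i$, the vector $X_t^Z$ has entries in $F_{j-1}$, support in $S$, and $i$-th entry $1$. If $r(Z)=r(S)$, then every vector of $R_j$ supported in $S$ is supported in $Z$. In that case $X^Z_t\notin R_j$, so $j$ is always active and (a) holds.

Now suppose $r(Z)\le r(S)-1$. Put $\alpha=2/L$, and let $H\subseteq Z$ have the largest cardinality subject to $p(H)<\alpha$. With probability at least $1/e$, no clock in $H$ rings during $[0,L/2]$. On this event, for $t\le L/2$,
$$1\le|\operatorname{supp}X^Z_t|\le|Z|-|H|+1 .$$
By Lemma 5(i), at most $|Z|-|H|$ coordinates are then idle. If in addition $a_Z(X_t^Z)<\alpha$, then at most $|H|$ coordinates of $Z$ are active. So $Z$ contains all the idle coordinates, and $j$ is active. Using (b) for $Z$, we get
$$\frac L{2e}\le\Gamma_Z(e^i,L)+\mathbf E_{e^i}\int_0^{L/2}\mathbf 1[a_Z(X^Z_t)\ge\alpha]\,dt\le12\cdot66^{r(S)-1}\,\Gamma_Z(e^i,L).$$
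Since $24e<66$, this proves (a).

(b) Put $\beta=66^{-r(S)}$. We first show that
$$\Gamma_S(z,1/a)\ge\frac\beta{11a}\qquad\text{whenever }a:=a_S(z)>0.\tag{6}$$
Let $H$ now be the set of coordinates in $S$ that are active at $z$, and let $Z=S\setminus H$. The maps $T_h$, $h\in Z$, fix $z$. So the process stays at $z$ throughout $[0,1/a]$ with probability $1/e$. This gives (6) if $j$ is active at $z$.

Suppose $j$ is idle at $z$. With probability $1/(2e)$, the clocks in $H$ ring exactly once in $[0,1/a]$, and do so at a time $s\le1/(2a)$. Condition on this event, on $s$, and on the clock $i$ that rings. By linearity,
$$X^S_{s+t}=z-\tfrac{(Mz)_i}{w_i}\,Y_t,\qquad0\le t\le\tfrac1{2a},$$
where $Y$ is a copy of $X^Z$ started at $e^i$. The coefficient of $Y_t$ is nonzero. Thus $j$ is active at $X^S_{s+t}$ exactly when it is active at $Y_t$. Part (a) gives $\Gamma_S(z,1/a)\ge\beta/(4ea)$, which implies (6).

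Next, let $\sigma_1$ be the first time at which $a_S(X^S_t)\ge\alpha$. Given $\sigma_k$, put
$$I_k:=\big[\sigma_k,\ \sigma_k+1/a_S(X^S_{\sigma_k})\big),$$
and let $\sigma_{k+1}$ be the first time, at or after the end of $I_k$, at which $a_S(X_t^S)\ge\alpha$. The intervals with $\sigma_k\le L$ are disjoint, have length at least $1$, and lie in $[0,L+1/\alpha]$. They cover $\{t\le L:a_S(X^S_t)\ge\alpha\}$. Apply (6) at each $\sigma_k\le L$, using the strong Markov property, and sum over $k$. ∎

**One time scale.** For $u\ge1$ define
$$B_u:=\{i:p_i\le1/u\},\qquad m_u:=u\,p(B_u),$$
$$N_u(x):=|B_u\cap\operatorname{supp}x|,\qquad\Phi_u(x):=2^{-N_u(x)}\,\mathbf 1[x\ne0].$$
Call $j$ *regular* if $r_j\le31$. Call $u$ *good* if $B_u\ne\emptyset$ and regular coordinates carry at least half of $p(B_u)$.

**Lemma 7.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, for every good $u$ and every $x$,*
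$$\mathbf E_x[\Phi_u(X_{u/2})]\le C_1e^{-c_1m_u}.$$

*Proof.* We drop the subscript $u$. Put $S=[n]\setminus B$ and $\lambda=p(B)=m/u$. By our ordering, $S\subseteq[j-1]$ for every $j\in B$.

Let $\zeta$ be the time of the first ring in $B$, and let $J$ be the clock that rings. Let $z=X^S_\zeta$ be the state just before that ring. The variables $\zeta$ and $J$ and the clocks in $S$ are mutually independent, and $z$ agrees with $x$ on $B$. With $\eta:=e^{-5}66^{-31}/176$, we claim that
$$N(x)\le m/4\quad\Rightarrow\quad\mathbf{Prob}(z=0\text{ or }J\text{ is active at }z)\ge4\eta.\tag{7}$$
To prove this, let
$$\pi:=\lambda\,\mathbf E_x\int_0^{1/\lambda}\mathbf 1[a_S(X_t^S)\ge\lambda/4]\,dt .$$

Suppose $\pi\ge1/2$. The density of $\zeta$ is at least $\lambda e^{-5}$ on $[0,5/\lambda]$. By Lemma 6(b), each regular $j\in B$ is active at $z$ with probability at least $e^{-5}66^{-31}/22$. Since $J$ is regular with probability at least $1/2$, (7) follows.

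Suppose $\pi<1/2$. Then $a_S(z)<\lambda/4$ with probability at least $1/(2e)$. On this event fewer than $m/4$ coordinates of $S$ are active, because each has $p_i>1/u$. If $z\ne0$, Lemma 5(i) shows that fewer than $|S|+m/4$ coordinates are idle in total. So fewer than $m/2$ coordinates of $B$ are idle, and their total rate is at most $\lambda/2$. The probability in (7) is therefore at least $1/(4e)$. This proves (7).

Now compare $\Phi(T_Jz)$ with $\Phi(x)$. If $x_J\ne0$, the value at most doubles. This case has probability at most $N(x)/m$. If $x_J=0$, the value does not increase, and on the event in (7) it is at least halved. So for $N(x)\le\eta m$,
$$\mathbf E[\Phi(T_Jz)]\le\big(1+\eta-\tfrac32\eta\big)\Phi(x).$$
For $N(x)>\eta m$ we have $\Phi(T_Jz)\le2^{1-\eta m}$. Let $\Phi^{(k)}$ be the value just after the $k$-th ring in $B$, with $\Phi^{(0)}=\Phi(x)$. Iterating gives
$$\mathbf E[\Phi^{(k)}]\le(1-\eta/2)^k+\tfrac4\eta2^{-\eta m}.$$

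The number $\nu$ of rings in $B$ up to time $u/2$ is Poisson with mean $m/2$. Rings in $S$ never increase $\Phi$, so $\Phi(X_{u/2})\le\Phi^{(\nu)}$. Hence
$$\mathbf E_x[\Phi(X_{u/2})]\le\mathbf{Prob}(\nu\notin[m/4,m])+\sum_{m/4\le k\le m}\mathbf E[\Phi^{(k)}].$$
The first term is at most $2e^{-m/16}$ by Chernoff's bound. The sum has at most $m+1$ terms, each exponentially small in $m$. ∎

We can now combine the time scales.

*Proof of Theorem 4.* Let $\tau$ be the time at which $X$ hits $0$. Fix an integer $t\ge1$, and let $\mathcal E_t:=\{t-1<\tau\le t\}$.

Every clock must ring by time $\tau$, since $x^0$ has no zero entry. If at least $n/2$ coordinates have $p_i\le1/t$, this already gives
$$\mathbf{Prob}(\mathcal E_t)\le(1-1/e)^{n/2}.\tag{8}$$

Assume instead that more than $n/2$ coordinates have $p_i>1/t$. A *scale* is a number $u\in\{1,2,4,\dots\}$ with $u\le t$. Coordinate $i$ contributes $up_i$ to $m_u$ for each scale $u\le1/p_i$. Its total contribution is at most $2$, and is at least $1/2$ if $p_i>1/t$. Hence $\sum_um_u\ge n/4$.

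By Lemma 5(ii), at most $n/32$ coordinates are irregular, and together they contribute at most $n/16$. So the scales that are not good have total $m_u$ at most $n/8$.

Fix an absolute integer $b\ge2$ such that $\theta:=2^{-b}$ satisfies $2\theta\le c_1/(16b)$. Since $m_u\le u$, the scales below $2^b$ have total $m_u$ less than $2^b$. Sort the remaining good scales by $\log_2u$ modulo $b$. One of the classes, say $U$, satisfies
$$\sum_{u\in U}m_u\ge\frac{n/8-2^b}b .$$
For $u\in U$ put $t_u:=t-\theta u\le t-1$. The window $[t_u-u/2,\,t_u]$ lies in $[t-u,\,t-\theta u]$. Distinct scales in $U$ differ by a factor of at least $1/\theta$, so the windows do not overlap. Lemma 7 and the Markov property give
$$\mathbf E\Big[\prod_{u\in U}\Phi_u(X_{t_u})\Big]\le C_1^{\log_2t}\exp\Big(-c_1\frac{n/8-2^b}b\Big).\tag{9}$$

Let $D_i$ be the number of $u\in U$ such that $i\in B_u$ and clock $i$ rings in $(t_u,t]$. These variables are independent. If $D_i\ge k\geq 1$, one of the counted scales is at most $\theta^{k-1}/p_i$. Clock $i$ then rings within the last $\theta^k/p_i$ time units before $t$, which has probability at most $\theta^k$. Therefore
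$$\mathbf E\Big[\prod_i2^{D_i}\Big]\le\Big(1+\sum_{k\ge1}2^{k-1}\theta^k\Big)^n\le e^{2\theta n}.\tag{10}$$

On $\mathcal E_t$, each $X_{t_u}$ is nonzero, and every coordinate in its support rings in $(t_u,t]$. Thus $\sum_{u\in U}N_u(X_{t_u})\le\sum_iD_i$, which means that
$$\prod_{u\in U}\Phi_u(X_{t_u})\cdot\prod_i2^{D_i}\ge1\qquad\text{on }\mathcal E_t .$$
Take square roots and apply the Cauchy–Schwarz inequality. By (9), (10) and the choice of $b$,
$$\mathbf{Prob}(\mathcal E_t)^2\le C_2\,t^{C_2}\,e^{-c_1n/(16b)}\tag{11}$$
for an absolute constant $C_2$.

Finally, $x^K$ is the state after the $K$-th ring. The time of that ring has mean $K$ and is independent of the coordinates drawn. It is at most $2K$ with probability at least $1/2$. Hence
$$\mathbf{Prob}(x^K=0)\le2\sum_{t=1}^{2K}\mathbf{Prob}(\mathcal E_t),$$
and (5) follows from (8) and (11). ∎

**Small positive accuracy.** Fix $M$, $x^0$, $K$ and an upper bound on the stepsizes $1/w_i$. For small enough $\epsilon>0$, the probability that $\phi(x^K)-\phi^*\le\epsilon$ is at most twice the bound in (5), for all $p$ and all such $w$.

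Indeed, suppose this fails along a sequence $\epsilon\to0$. Passing to a subsequence, the probabilities and stepsizes converge and the set of successful words of length $K$ is constant. In the limit these words reach $x^*$ exactly. The limiting stepsizes are positive, because every coordinate has to move. This contradicts (5).

Theorem 4 does not cover parallel samplings, or a fixed accuracy with unrestricted stepsizes. We leave both cases open.

## 4 Optimal probabilities

By Theorems 1 and 4, the probabilities $p_i\propto7^{-i}$ are optimal for termination up to the base of the exponential. Unlike the probabilities that optimize (2), they do not depend on the data.

**Uniform serial setting.** In (2), optimal serial probabilities gain at most a factor of $n$ over uniform ones. For termination, the gain is superexponential.

**Theorem 8.** *Let Assumption 3 hold and $n\ge10^4$. Serial 'NSync with $p_i=1/n$ and any $w>0$ satisfies*
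$$\mathbf{Prob}(x^K=x^*)\le3(K+1)\big(5n^{-1/4}\big)^{n/4-2}.$$

*Proof.* Let $s(x)=|\operatorname{supp}x|$ and $Y(x)=\{i:x_i\ne0,\ (T_ix)_i=0\}$. For $j$ active at $x$, put $Y_j=Y(T_jx)\setminus\{j\}$.

Let $j\ne k$ be active, and let $i\in Y_j\cap Y_k$. Then $(MT_jx)_i=w_ix_i=(MT_kx)_i$. So $i$ is idle at $T_jx-T_kx$, a vector with exactly two nonzero entries. Lemma 5(i) gives $|Y_j\cap Y_k|\le1$.

Put $\Sigma=\sum_j|Y_j|$. Counting triples $(i,j,k)$ with $j\ne k$ and $i\in Y_j\cap Y_k$, and using Cauchy–Schwarz, gives $\Sigma^2/n-\Sigma\le n^2$. Hence $\Sigma\le n^{3/2}+n$, and
$$\sum_{j\text{ active}}|Y(T_jx)|\le3n^{3/2}.\tag{12}$$

Let $\theta=5n^{-1/4}\le1/2$ and
$$\Psi(x):=\theta^{s(x)}\big(\theta+2|Y(x)|/n\big).$$
Suppose $1\le s(x)\le n/4$. By Lemma 5(i), the number $a$ of active coordinates is at least $3n/4$. At least $n/2$ of them increase $s$ when drawn, and exactly $|Y(x)|$ of them decrease it. With (12), this gives
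$$\theta^{-s(x)}\sum_{j\text{ active}}\Psi(T_jx)\le a\theta-\frac{n\theta}4+|Y(x)|+\frac{6\sqrt n}\theta\le a\theta+|Y(x)|\le a\,\theta^{-s(x)}\Psi(x).$$
Idle coordinates leave $x$ unchanged. So $\Psi$ does not increase in expectation from any $x$ with $s(x)\le n/4$, the case $x=0$ being trivial. From any other $x$, its next value is at most $3\theta^{n/4-1}$. The same bound holds for $\Psi(x^0)$. Hence $\mathbf E[\Psi(x^K)]\le3(K+1)\theta^{n/4-1}$, and the claim follows from $\Psi(0)=\theta$. ∎

**Serial versus fully parallel.** Let $\kappa$ be the smallest value of $\lambda_{\max}(DM)/\lambda_{\min}(DM)$ over positive diagonal matrices $D$. The following standard argument shows why an analysis of expectations cannot detect Theorem 1.

**Theorem 9.** *For every sampling with $p>0$ and every $w>0$, there is $x^0\ne x^*$ such that, for all $K$,*
$$\mathbf E[\phi(x^K)-\phi^*]\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2K}(\phi(x^0)-\phi^*).$$
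*For a suitable $w$, the fully parallel method satisfies the reverse inequality for every $x^0$.*

*Proof.* We have $\mathbf E[x^K]=(I-DM)^Kx^0$ with $D=\operatorname{Diag}(p_i/w_i)$. The matrix $DM$ is self-adjoint in the $M$-inner product and has positive eigenvalues. One of them satisfies $|1-\lambda|\ge(\kappa-1)/(\kappa+1)$. Start at its eigenvector and apply Jensen's inequality.

For the converse, take an optimal $D$, scaled so that $\lambda_{\min}(DM)+\lambda_{\max}(DM)=2$, and put $w_i=1/D_{ii}$. ∎

Thus the advantage in iteration count found in [13] disappears, in expectation, once the fully parallel stepsizes are tuned. In probability the advantage survives all tuning, and it is unbounded in every dimension $n\ge2$.

Also, the iteration matrix of the fully parallel method is diagonalizable, and is nonzero unless $M$ is diagonal. For non-diagonal $M$, that method therefore terminates only when $x^0-x^*$ lies in a proper subspace.

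## 5 Examples

We close with two settings in which the construction has moderate cost.

**Example 10.** Let $M=\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix}$ with $0<\mu<1$, and let $w=(1,1-\mu^2)$. The word $1\,2\,1$ acts on the error by
$$(x_1,x_2)\mapsto(-\mu x_2,x_2)\mapsto(-\mu x_2,0)\mapsto(0,0).$$
With $p=(\frac12,\frac12)$ this word appears after $10$ iterations on average, for every $\mu$. Meanwhile $\kappa=(1+\mu)/(1-\mu)$ is unbounded.

**Ridge regression.** The experiments in [13] use
$$\phi(x)=\tfrac12\|Ax-b\|^2+\tfrac\gamma2\|x\|_v^2,\tag{13}$$
in one case with $A\in\mathbf R^{2\times30}$. Let $A$ have rank $r$, where $1\le r<n$, and let $L_i:=\|A_{:i}\|^2>0$. Then
$$\kappa\ge\min_i\frac{L_i}{\gamma v_i}.$$
Indeed, if $\lambda_{\max}(DM)=1$, then $1/D_{ii}\ge L_i$. Any nonzero $h\in\ker A$ then gives $\lambda_{\min}(DM)\le\gamma\|h\|_v^2/\sum_iL_ih_i^2$.

By Theorem 9, the complexity in expectation of every variant grows at least like $1/\gamma$. In probability, $\gamma$ can be removed at a cost exponential only in $r$.

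**Theorem 11.** *For problem (13), let $0<\epsilon<\phi(x^0)-\phi^*$ and $0<\rho<1$, and put*
$$N:=\Big\lceil(r+1)\,n\log\frac{3(\phi(x^0)-\phi^*)}{\epsilon\rho}\Big\rceil .$$
*For every $K\ge18\cdot7^rN^2/\rho$, there are serial probabilities and stepsizes for which $\mathbf{Prob}(\phi(x^K)-\phi^*\le\epsilon)\ge1-\rho$.*

*Proof.* Rescaling the coordinates only rescales $w$, so we may take $v_i=1$. Order the columns of $A$ so that the first $r$ span a parallelepiped of maximal volume. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. So for each $j>r$ there is
$$h^j\in e^j+\operatorname{span}(e^1,\dots,e^r)\quad\text{with}\quad Ah^j=0,\quad\|h^j\|^2\le r+1 .$$
Put $q=2N/K$. For $i\le r$, take $w_i=d_i$ and $p_i\propto7^{-i}$, with total probability $1-q$. For $j>r$, take $w_j=(r+1)\gamma$ and $p_j=q/(n-r)$. Call the latter coordinates *rare*.

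Let $y$ be in the range of $P_r$, and let $g=My$. Then $g_1=\dots=g_r=0$, and for rare $j$,
$$\phi(P_rT_jy)\le\phi\big(y-\tfrac{g_j}{w_j}h^j\big)\le\phi(y)-\frac{g_j^2}{2(r+1)\gamma}.$$
Let $j_1,j_2,\dots$ be the rare draws. Define $y^0=P_rx^0$ and $y^k=P_rT_{j_k}y^{k-1}$. The values $\phi(y^k)$ are nonincreasing. Since $\|g\|^2\ge2\gamma\phi(y)$,
$$\mathbf E[\phi(y^N)]\le\Big(1-\frac1{(r+1)n}\Big)^N\phi(x^0)\le\frac{\epsilon\rho}3 .$$
So $\phi(y^N)>\epsilon$ with probability at most $\rho/3$. By Chernoff's bound, the first $K$ draws contain fewer than $N$ rare ones with probability at most $e^{-N/4}\le\rho/3$.

The rare draws cut the first $K$ draws into runs over $[r]$, some possibly empty. The expected number of runs is $2N+1$. By (4), a run is interrupted by a rare draw before it becomes $r$-complete with probability at most $q7^r$. The probability that the horizon $K$ cuts off an incomplete run is at most
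$$\mathbf{Prob}(\ell_r>K)+q\sum_{k=1}^K\mathbf{Prob}(\ell_r>K-k)\le2q7^r .$$
So all runs are $r$-complete, except with probability at most $(2N+3)q7^r\le6\cdot7^rN^2/K\le\rho/3$.

Outside these three exceptional events, every run acts as $P_r$. Hence $x^K=y^k$ for some $k\ge N$, and $\phi(x^K)\le\phi(y^N)\le\epsilon$. ∎

For fixed rank and confidence, relative accuracy $\epsilon$ therefore costs $O(n^2\log^2(1/\epsilon))$ iterations, whatever the values of $\gamma$, $v$ and $L_i$.
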